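# When Does the Target Determine Doob's h-Transform? Sharp Roughness Thresholds in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative diffusion on a Hilbert space can be built by forcing a reference SPDE to a target law with Doob's $h$-transform. We ask whether the target determines the forced process. For the variance preserving SPDE with roughness parameter $\gamma\in(0,1]$ and a bounded Lipschitz non-linearity, there are two thresholds. If $\gamma\ge 2/3$, every probability measure is the terminal law of exactly one $h$-transform, which depends continuously on it. If $\gamma>1/2$, uniqueness holds for every target dominated by the Gaussian reference measure. Neither number can be lowered. Below $2/3$, a point can be the endpoint of two different bridges. Below $1/2$, there is a smooth drift for which every dominated target has a continuum of mutually singular $h$-transforms.

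## 1. Introduction

Diffusion models for function-valued data are increasingly formulated on Hilbert spaces, so that they remain meaningful as the resolution grows (Pidstrigach et al., 2024). Doob's $h$-transform is the usual way to condition processes in this setting (Baker et al., 2024; Pieper-Sethmacher et al., 2025a).

Pieper-Sethmacher and Paulin (2026) use the $h$-transform as the generative mechanism itself. From a reference SPDE and a target $\mu$, they construct a space-time harmonic function $h$ under which the terminal law is $\mu$. Their reference may be non-linear. Their training procedure uses its bridges to the individual data points.

Their Theorem 3.3 gives a unique path measure once $h$ has been chosen. This leaves a different question: *can two $h$-transforms of the same reference have the same terminal law?* For a point mass, this asks whether "the bridge to $y$" is well defined. It also decides whether different approximations of a target, by samples or by added noise, lead to the same model in the limit.

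### 1.1. Challenges and Approach

Under every $h$-transform, the conditional law of the past given $X_t$ is that of the reference. Two transforms with the same target can therefore differ only through information that is present in $X_t$ for all $t<T$ and is lost at time $T$. Transition densities defined for almost every endpoint do not exclude this.

A heuristic computation locates the thresholds. A mode that relaxes in time $\tau$ has variance of order $\tau^{1/\gamma}$, and the non-linearity shifts it by $O(\tau)$. If this mode is conditioned to have amplitude of order one, its likelihood exerts a force of order $\tau^{1-1/\gamma}$ on the slow coordinates that drive it. During a time $\tau$, these move by $\tau^{2-1/\gamma}$. For $\gamma<2/3$, this displacement exceeds the noise, of size $\tau^{1/2}$. For $\gamma<1/2$, it exceeds the original amplitude, so a disturbance can be passed down from arbitrarily high frequencies.

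To prove uniqueness, we change variables so that the reference has an explicit density with respect to an Ornstein–Uhlenbeck (OU) process. This density has short memory on a dyadic time scale. For $\gamma\ge2/3$, a Poincaré inequality in the *backward* noise shows that every $h$-transform is nearly Gaussian close to the terminal time. For dominated targets and $\gamma>1/2$, we reach the same conclusion through a self-improving entropy estimate.

### 1.2. Contribution

We obtain the following description of uniqueness.

| Roughness | Arbitrary targets | Gaussian-dominated targets |
|---|---|---|
| $2/3\le\gamma\le1$ | holds | holds |
| $1/2<\gamma<2/3$ | can fail | holds |
| $\gamma=1/2$ | can fail | not settled here |
| $0<\gamma<1/2$ | can fail | can fail for all of them at once |

The positive results hold for every trace-class covariance. They do not require the drift to lie in the range of the noise, and they impose no growth or entropy condition on $h$. To our knowledge, both the uniqueness theorems and the counterexamples are new. Appendix A discusses earlier work.

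## 2. Setup

Let $H$ be a separable infinite-dimensional Hilbert space and $\nu=\mathcal N(0,C)$. Here $Ce_j=c_je_j$ for an orthonormal basis, with $c_1\ge c_2\ge\dots>0$ and $\sum_jc_j<\infty$. For $\gamma\in(0,1]$, put
$$A=\tfrac12C^{-\gamma},\qquad Q=C^{1-\gamma}=2AC,$$
with eigenvalues $\lambda_j$ and $q_j$. The reference process is the mild solution of
$$dX_t=[-AX_t+F(t,X_t)]\,dt+Q^{1/2}dW_t,\qquad X_0\sim\nu,\tag{1}$$
where $W$ is a cylindrical Wiener process.

**Assumption 2.1.** The map $F:[0,T]\times H\to H$ is Borel, bounded, and Lipschitz in $x$ uniformly in $t$.

This is the non-linear VP-SPDE of Pieper-Sethmacher and Paulin (2026, Section 5). A noise schedule bounded above and away from zero is removed by a time change. Since $C$ is trace class and $Q$ is bounded, the OU process has continuous paths in $H$ (Iscoe et al., 1990), and hence so does $X$.

Let $\mathbb P$ be the law of $X$ on $\Omega=C([0,T];H)$, let $(\mathcal F_t)$ be the canonical filtration, and let $\pi_T$ be the law of $X_T$. We write $\mathcal H_t(\cdot|\cdot)$ for relative entropy on $\mathcal F_t$.

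**Definition 2.2.** A probability measure $\mathbb Q$ on $\Omega$ is a *forcing* if, for every $t<T$, there is a Borel function $h(t,\cdot)\ge0$ with
$$d\mathbb Q=h(t,X_t)\,d\mathbb P\quad\text{on }\mathcal F_t.$$
Its *target* is the law of $X_T$ under $\mathbb Q$. A *bridge to $y$* is a forcing with target $\delta_y$.

If $\mu\ll\pi_T$, one forcing with target $\mu$ is
$$\frac{d\mu}{d\pi_T}(X_T)\,\mathbb P.\tag{2}$$
This is the transform used by Pieper-Sethmacher and Paulin. We call it *canonical*.

**Lemma 2.3.**

(a) Mixtures of forcings are forcings. If $\mathbb Q$ is a forcing, so is every probability measure of the form $f(X_T)\mathbb Q$.

(b) If forcings $\mathbb Q^n$ converge weakly and $\sup_n\mathcal H_t(\mathbb Q^n|\mathbb P)<\infty$ for every $t<T$, the limit is a forcing.

## 3. Uniqueness of Doob's h-transform

For sufficiently rough noise, the forcing problem is well posed for all targets.

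**Theorem 3.1.** Let $\gamma\ge2/3$ and let Assumption 2.1 hold. Every probability measure $\mu$ on $H$ is the target of exactly one forcing, namely $\int\mathbb P^y\mu(dy)$. Here
$$\mathbb P^y=\lim_{\varepsilon\downarrow0}\mathbb P\big(\,\cdot\,\big|\,|X_T-y|<\varepsilon\big).$$
The limit exists weakly for every $y\in H$, and $y\mapsto\mathbb P^y$ is weakly continuous.

**Remark 3.2.** The forced path law is therefore a weakly continuous function of the target. Forcing to the empirical measure of $N$ independent samples converges almost surely to forcing to $\mu$. Likewise, a regularisation of the target can be removed in the limit, even when $\mu$ is singular to $\nu$.

Dominated targets allow smoother noise.

**Theorem 3.3.** Let $\gamma>1/2$ and let Assumption 2.1 hold. Then $\pi_T$ is equivalent to $\nu$, and (2) is the only forcing with a given target $\mu\ll\nu$.

**Remark 3.4.** The equivalence follows from the known time-shifted Girsanov method. The new assertion is uniqueness. A competing forcing is absolutely continuous with respect to $\mathbb P$ before time $T$, but could a priori be singular on $\mathcal F_T$.

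## 4. Failure of uniqueness

The first example shows that the threshold in Theorem 3.1 is exact. Its spectral condition holds for Matérn covariances.

**Theorem 4.1.** Let $\gamma<2/3$ and $\inf_jc_{j+1}/c_j>0$. There are a bounded autonomous drift $F$, with bounded and continuous Fréchet derivative, and a point $y\in H$ that has at least two bridges for every $T>0$.

In this example the equation and $y$ are invariant under the reflection of one coordinate. The two bridges are mirror images of each other.

The second example shows that below $1/2$ the failure is not confined to exceptional endpoints.

**Theorem 4.2.** Let $\gamma<1/2$, with $C$ arbitrary. There is a bounded autonomous drift $F$, with bounded derivatives of all orders, such that for every $T>0$:

(a) $\pi_T$ is equivalent to $\nu$;

(b) every $\mu\ll\nu$ is the target of mutually singular forcings $\mathbb Q_\vartheta$, $\vartheta\in[0,1]$, of which $\mathbb Q_0$ is canonical.

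**Remark 4.3.** Taking $\mu=\pi_T$ gives non-constant functions $h$ that leave the terminal law unchanged. In this regime, reproducing the target exactly does not identify the $h$-function.

## 5. Conclusion

The target determines the forced process for all bounded Lipschitz drifts when $\gamma\ge2/3$. For Matérn covariances this condition is also necessary. For Gaussian-dominated targets the threshold is $1/2$, and we have not decided the case of equality. Our results concern path measures, and we make no claim about the differentiability of $h$.

## A. Related Work

### A.1. Generative models and diffusion bridges

Goldys and Maslowski (2008) construct OU bridges for endpoints in a subspace of full measure. They use these to represent semilinear transition densities and study their regularity, for drifts covered by Girsanov's theorem. Baker et al. (2024, 2026) and Pieper-Sethmacher et al. (2025a,b) construct and simulate $h$-transforms associated with a given observation or likelihood. These works, like Pieper-Sethmacher and Paulin (2026), study a specified transform. We consider all transforms with a given terminal law.

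### A.2. Boundary theory and methods

Our question concerns the parabolic Martin boundary (Doob, 1984). Its connection with the uniqueness of Gibbs measures goes back to Föllmer (1975). The change of variables in Appendix C is a block version of the time-shifted Girsanov method (Mattingly and Suidan, 2005; Mattingly et al., 2022). Lemma B.1 is a coupling by change of measure in the style of Arnaudon et al. (2006). The two counterexamples are modelled on the Peano phenomenon (Bafico and Baldi, 1982) and on Tychonoff's (1935) null solutions of the heat equation.

## B. Proofs for Section 2 and standard tools

*Proof (of Lemma 2.3).* A measure $\mathbb Q$ is a forcing exactly when, for each $t<T$, it is absolutely continuous with respect to $\mathbb P$ on $\mathcal F_t$ and satisfies $\mathbb Q(E)=\mathbb E_{\mathbb Q}[\mathbb P(E|X_t)]$ for $E\in\mathcal F_t$. Mixtures preserve both properties.

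A forcing is Markov on $[0,T)$, and hence on $[0,T]$ by path continuity. So $\mathbb E_{\mathbb Q}[f(X_T)|\mathcal F_t]$ is a function of $X_t$, which completes (a).

In (b), the densities on $\mathcal F_t$ are uniformly integrable. Any weak $L^1$ limit point is $\sigma(X_t)$-measurable and is the density of the limiting measure. ∎

We use three standard facts. Let $B$ be a cylindrical Wiener process on $[0,t]$, independent of a random variable $Y$, and let $\nabla$ be the Malliavin gradient.

**(F1)** (Föllmer, 1985; Lehec, 2013.) If $\mathbb Q$ has finite entropy relative to the law of $(Y,B)$, then under $\mathbb Q$ we have $B=B'+\int w$, with $w$ adapted and $B'$ a Wiener process in the filtration of $(Y,B)$. The mean relative entropy of the conditional laws given $(Y,B_{[0,r]})$ is $\frac12\mathbb E_{\mathbb Q}\int_r^t|w|^2$. If the density is $e^\Phi$ with $\Phi$ and $\nabla\Phi$ bounded, then $w_r=\mathbb E_{\mathbb Q}[\nabla_r\Phi\,|\,Y,B_{[0,r]}]$. Conversely, adding an adapted drift $w$ to $B$ produces entropy at most $\frac12\mathbb E\int|w|^2$.

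**(F2)** (Bogachev, 1998, Chapter 5.) A bounded function $g$ of $B$ that is Lipschitz along Cameron–Martin directions is Malliavin differentiable, and $\operatorname{Var}g\le\mathbb E|\nabla g|^2$. If $\zeta=SB$ is an $H$-valued Wiener integral with covariance $\Gamma$, integration by parts gives
$$\mathbb E[g^2|\zeta|^2]=\operatorname{tr}\Gamma\,\mathbb Eg^2+2\mathbb E[g\langle\nabla g,S^*\zeta\rangle].$$
Hence
$$\mathbb E[g^2|\zeta|^2]\le2\operatorname{tr}\Gamma\,\mathbb Eg^2+4\|\Gamma\|\,\mathbb E|\nabla g|^2.\tag{3}$$

**(F3)** If $\mathbb Ee^{u\Phi}\le e^{u^2b/2}$ for all real $u$, then $|\mathbb E_{\mathbb Q}\Phi|\le\sqrt{2b\mathcal H}$ for every $\mathbb Q$ of relative entropy $\mathcal H$.

Let $\mathbb G$ be the law of the stationary OU process on $[0,t]$. It is reversible, so under $\mathbb G$,
$$Z_{t-r}=e^{-rA}Z_t+\int_0^re^{-(r-v)A}Q^{1/2}dB_v,\tag{4}$$
where the *backward noise* $B$ is independent of $Z_t$. Write $\mathbb G^\mu$ for the law defined by (4) with $Z_t\sim\mu$.

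**Lemma B.1.** Let $Z$ satisfy (4) with $Z_t\sim\mu$ and with $dB_v$ replaced by $dB_v+w_vdv$, where $w$ is adapted in backward time. For $2\delta\le t$, put $M=(C(e^{2\delta A}-I))^{-1/2}$. Then
$$\mathcal H_{t-2\delta}(\operatorname{Law}Z\,|\,\mathbb G)\le\mathbb E\int_\delta^t|w|^2+2\|M\|^2\,\mathcal W_2(\mu,\nu)^2+\frac2\delta\,\mathbb E\Big(\int_0^\delta|w|\Big)^2.$$

*Proof.* Couple $\zeta\sim\nu$ optimally with $Z_t$. Run a second backward process $\hat Z$ from $\zeta$, with the same noise and a drift $\hat w$. Set $\hat w=0$ on $[0,\delta]$ and put $D=Z_{t-\delta}-\hat Z_{t-\delta}$. Set
$$\hat w_r=w_r+Q^{1/2}e^{(r-\delta)A}M^2D\quad\text{on }[\delta,2\delta],$$
and $\hat w=w$ afterwards. The added control has squared $L^2$ norm $|MD|^2$ and makes $\hat Z=Z$ on $[0,t-2\delta]$. Since $\|MQ^{1/2}\|\le\delta^{-1/2}$,
$$|MD|\le\|M\|\,|Z_t-\zeta|+\delta^{-1/2}\int_0^\delta|w|.$$
The last part of (F1) finishes the proof. ∎

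## C. Proofs for Section 3

The argument has four steps:

1. Rewrite the reference as a tilted OU process.
2. Show that forcings with a Gaussian terminal segment are determined by their targets.
3. Verify this property when $\gamma\ge2/3$, or when $\mathbb Q\ll\mathbb P$.
4. Bound the entropy of a forcing in terms of its target.

Throughout, $\gamma>1/2$ and $\eta=1/(2\gamma)\in[1/2,1)$. Constants $K$ depend only on $C,\gamma,T,F$.

### C.1. Change of variables

Fix a horizon $t\in[T/2,T]$. Put $t_k=t(1-2^{-k})$ and $\delta_k=t_{k+1}-t_k$, so that $t-t_k=2\delta_k$. Define
$$\Sigma_k=C(I-e^{-2\delta_kA}),\qquad M_k=\Sigma_k^{-1/2}e^{-\delta_kA},\qquad L_k=\Sigma_k^{-1}e^{-\delta_kA}.$$
Since $C^{-1}=(2A)^{2\eta}$, we have $L_k=\delta_k^{-2\eta}\varphi(\delta_kA)$, where $\varphi(x)=(2x)^{2\eta}/(2\sinh x)$ is bounded. Thus
$$\|M_k\|^2\le\|L_k\|\le K\delta_k^{-2\eta},\qquad\|\Sigma_k\|\le K\delta_k.\tag{5}$$

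Given a path $X$, let $V_0=0$ and
$$V_{k+1}=\int_{t_k}^{t_{k+1}}e^{-(t_{k+1}-u)A}F(u,X_u)\,du.$$
For $s\in[t_k,t_{k+1}]$, define
$$Z_s=X_s-\frac{\sinh((t_{k+1}-s)A)}{\sinh(\delta_kA)}V_k-\int_{t_k}^se^{-(s-u)A}F(u,X_u)\,du.$$
Both $|V_k|$ and $|X_s-Z_s|$ are at most $K\delta_k$. So $Z$ is continuous on $[0,t]$, with $Z_0=X_0$ and $Z_t=X_t$.

Solving for $X$ block by block shows that $X\mapsto Z$ is a bijection preserving the filtration. We identify measures with their images under it. Put
$$N_k=Z_{t_{k+1}}-e^{-\delta_kA}Z_{t_k},\qquad U_k=\langle V_k,L_kN_k\rangle-\tfrac12|M_kV_k|^2,\qquad U_{<m}=\sum_{k<m}U_k.$$

**Lemma C.1.**

(a) On $\mathcal F_t$ we have $\mathbb P=e^U\mathbb G$, where $U=\sum_kU_k$ is finite almost surely. Moreover, $e^{U_{<m}}\to e^U$ in $L^2(\mathbb G)$, uniformly in $t$.

(b) For any two paths $Z,Z'$,
$$|V_{k+1}-V'_{k+1}|\le K\delta_k\Big(|V_k-V_k'|+\sup_{[t_k,t_{k+1}]}|Z-Z'|\Big).\tag{6}$$

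(c) If $Z=Z'$ on $[t_n,t]$ and $k\ge n+4$, then
$$|U_k-U_k'|\le K\delta_k^3(1+|N_k|).\tag{7}$$

*Proof.* Under $\mathbb P$ and given $\mathcal F_{t_k}$, the $k$th block of $Z$ is an OU path from $Z_{t_k}$, shifted by
$$\frac{\sinh((s-t_k)A)}{\sinh(\delta_kA)}e^{-\delta_kA}V_k.$$
This shift is the covariance of that OU path with $\langle L_kV_k,N_k\rangle$, whose variance is $|M_kV_k|^2$. By the Cameron–Martin theorem, the conditional density of the block is $e^{U_k}$. By (5), $\sum_{k\ge m}|M_kV_k|^2\le K\delta_m^{2-2\eta}$. Martingale convergence gives (a).

Part (b) follows from Gronwall's inequality on one block. In (c), four applications of (6) give $|V_k-V'_k|\le K\delta_k^5$, and (5) completes the estimate. ∎

In particular, $\pi_T$ is equivalent to $\nu$.

### C.2. Regular forcings

Let $\mathcal T_n=\sigma(Z_s:t_n\le s\le t)$. For a forcing $\mathbb Q$, let $\mu_t$ be the law of $X_t$. Call $\mathbb Q$ *regular* if the total variation distance between $\mathbb Q$ and $\mathbb G^{\mu_t}$ on $\mathcal T_n$ tends to zero as $n\to\infty$, uniformly in $t\in[T/2,T)$.

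**Lemma C.2.** Two regular forcings with the same target coincide.

*Proof.* Call them $\mathbb Q^1$ and $\mathbb Q^2$. Let $E\in\mathcal F_s$ with $s<T$. Take $n$ large and $t$ close to $T$, so that $t_n\ge s$. Since $h(t,Z_t)$ is $\mathcal T_n$-measurable,
$$\mathbb Q^i(E|\mathcal T_n)=\frac{\mathbb E_{\mathbb G}[1_Ee^U|\mathcal T_n]}{\mathbb E_{\mathbb G}[e^U|\mathcal T_n]}.$$
Let $\Pi$ be the same ratio with $U_{<n+4}$ in place of $U$. By the Markov property of $\mathbb G$, it is a function of $Z_{[t_n,t_{n+4}]}$.

By (7), changing the path before $t_n$ changes $U-U_{<n+4}$ by at most $K2^{-n}(1+\sup_{[t_n,t]}|Z|)$. Hence
$$|\mathbb Q^i(E)-\mathbb E_{\mathbb Q^i}\Pi|\le\mathbb E_{\mathbb Q^i}\min\{1,K2^{-n}(1+\|X\|_\infty)\}.$$
The right side tends to zero with $n$. By regularity, we may also replace $\mathbb Q^i$ by $\mathbb G^{\mu^i_t}$ in the expectation of $\Pi$, with an error that vanishes uniformly in $t$.

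On $\mathcal F_{t_{n+4}}$, the total variation distance between $\mathbb G^{\delta_y}$ and $\mathbb G^{\delta_{y'}}$ is at most $\min\{1,|M_{n+3}(y-y')|\}$. As $t\uparrow T$, the measures $\mu_t^1$ and $\mu_t^2$ have the same weak limit. For fixed $n$, the difference between the two Gaussian expectations of $\Pi$ therefore tends to zero. Letting $t\uparrow T$ and then $n\to\infty$ gives $\mathbb Q^1(E)=\mathbb Q^2(E)$. Such events generate $\mathcal F_T$. ∎

### C.3. A Poincaré estimate in the backward noise

**Lemma C.3.** A forcing $\mathbb Q$ is regular if (a) $\mathbb Q\ll\mathbb P$ on $\mathcal F_T$, or (b) $\gamma\ge2/3$.

*Proof.* Expectations without a subscript are under $\mathbb G$. Put $\rho=h(t,Z_t)e^U$ and $\tau=2\delta_n$. Then $\mathcal T_n=\sigma(Z_t,B_{[0,\tau]})$. Let $\mathcal R_n$ be generated by $Z_t$ and the increments of $B$ after $\tau$, and put
$$d_n=\big\|\sqrt\rho-\mathbb E[\sqrt\rho\,|\mathcal R_n]\big\|_2.$$

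The density $\rho$ is within $2d_n$ in $L^1$ of an $\mathcal R_n$-measurable function. The conditional expectation of that function given $\mathcal T_n$ depends only on $Z_t$. Consequently,
$$\|\mathbb E[\rho|\mathcal T_n]-\mathbb E[\rho|Z_t]\|_1\le4d_n,$$
and it suffices to show that $d_n\to0$ uniformly in $t$.

For $\ell,m,R$ finite, set
$$\bar g=(h(t,Z_t)\wedge\ell)^{1/2}e^{U_{<m}/2},\qquad\chi=\min\{1,(R+1-\|Z\|_\infty)_+\},\qquad g=\chi\bar g.$$
We have $\bar g\to\sqrt\rho$ in $L^2$ when first $m$ and then $\ell$ tend to infinity. Also,
$$\|(1-\chi)\sqrt\rho\|_2^2\le\mathbb Q(\|X\|_\infty>R-K).\tag{8}$$
Let $\nabla$ act on $B_{[0,\tau]}$ only. By (6) and (F2),
$$\mathbb E\operatorname{Var}(g|\mathcal R_n)\le I:=\mathbb E|\nabla g|^2<\infty.$$

*Case (a).* The variables $h(t,X_t)$ are uniformly $\mathbb P$-integrable, so $\bar g\to\sqrt\rho$ uniformly in $t$. A unit Cameron–Martin shift of $B_{[0,\tau]}$ moves $Z$ by at most $K\sqrt\tau$. For fixed $\ell,m,R$, this gives $I=O(\tau)$, uniformly in $t$. Together with (8), this proves the claim.

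*Case (b).* We need a bound that survives $m\to\infty$. Take a unit direction $\kappa\in L^2(0,\tau;H)$, extended by zero. Dots denote derivatives in this direction. Where $F$ is not differentiable, the estimates are read as bounds on upper difference quotients.

On block $k$ we have $|\dot Z|\le Ka_k$, where $a_k=\int_0^{2\delta_k}|\kappa|$. Cauchy–Schwarz and Hardy's inequality give
$$a_k\le\sqrt\tau,\qquad\sum_ka_k^2/\delta_k\le K.$$
By (6), $|\dot V_{k+1}|\le K\delta_k(|\dot V_k|+a_k)$. Since $\delta_k$ decreases geometrically, iteration yields
$$|\dot V_k|\le K\delta_k\sqrt\tau,\qquad\sum_k\delta_k^{-3}|\dot V_k|^2\le K.\tag{9}$$

Now
$$\dot U_k=\langle\dot V_k,L_kN_k\rangle-\langle\dot V_k,M_k^2V_k\rangle+\langle V_k,L_k\dot N_k\rangle.$$
The second terms sum to at most $K\sqrt\tau$ in absolute value.

For the third terms, $N_k$ is a linear image of $Z$ with covariance $\Sigma_k$, so $|\Sigma_k^{-1/2}\dot N_k|\le1$. Also $|\dot N_k|\le K\sqrt\tau$. Their sum is therefore bounded by
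$$K\sum_k\min\{\delta_k^{1-\eta},\,\delta_k^{1-2\eta}\sqrt\tau\},$$
which tends to zero by dominated convergence.

For the first terms, use (9) and $\|L_k\|\le K\delta_k^{-3/2}$, which holds because $\eta\le3/4$. Write $\varepsilon_n$ for deterministic quantities that tend to zero uniformly in $t$. We obtain
$$|\nabla U_{<m}|^2\le\varepsilon_n+K\Big(\sum_{k<n}2^{(k-n)/2}|N_k|\Big)^2+K\sum_{k\ge n}\delta_k^3|L_kN_k|^2.\tag{10}$$

Consider the diagonal operators
$$D_n=\sum_{k\ge n}\delta_k^3L_k^2=\sum_{k\ge n}\delta_k^{3-4\eta}\varphi(\delta_kA)^2.$$
They are uniformly bounded. For $\eta<3/4$, the series is dominated by a geometric one. For $\eta=3/4$, the function $\varphi(x)$ is $O(x^{1/2})$ at zero and decays exponentially at infinity, so its dyadic square sums are bounded.

The $j$th eigenvalue of $D_n$ is at most $\tau/q_j^2$. Hence $\operatorname{tr}(D_nC)\to0$, and $\langle x,D_nx\rangle\to0$ uniformly on compact sets. Both limits are uniform in $t$.

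For $k\ge n$, equation (4) gives
$$N_k=(e^{-\delta_kA}-e^{-3\delta_kA})Z_t+\zeta_k,$$
where $\zeta_k$ is a Wiener integral over $[0,\tau]$ with covariance at most $\Sigma_k$. Apply (3) to $\delta_k^{3/2}L_k\zeta_k$, whose covariance has norm at most $K\delta_k$. Summing over $k$ gives
$$\sum_{k\ge n}\delta_k^3\,\mathbb E[g^2|L_kN_k|^2]\le K\,\mathbb E\big[g^2\big(\langle Z_t,D_nZ_t\rangle+\operatorname{tr}(D_nC)\big)\big]+K\tau I.$$

Combine this with (10) and $|\nabla g|\le\frac12g|\nabla U_{<m}|+K\sqrt\tau\,\bar g$. The result is
$$I\le K\,\mathbb E[\bar g^2\Theta_n]+K\tau I,$$
where
$$\Theta_n=\varepsilon_n+1_{\{\|Z\|_\infty\le R+1\}}\Big[\Big(\sum_{k<n}2^{(k-n)/2}|N_k|\Big)^2+\langle Z_t,D_nZ_t\rangle\Big].$$
For large $n$, the term $K\tau I$ can be absorbed. Since $\Theta_n$ is bounded, we may then let $m$ and $\ell$ tend to infinity. With (8), this gives
$$d_n\le\mathbb Q(\|X\|_\infty>R-K)^{1/2}+K(\mathbb E_{\mathbb Q}\Theta_n)^{1/2}.$$

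Every path in $\Omega$ is uniformly continuous and has compact range. Thus $N_k\to0$ and $\langle X_t,D_nX_t\rangle\to0$, uniformly in $t$. Bounded convergence gives $\sup_t\mathbb E_{\mathbb Q}\Theta_n\to0$. Finally let $R\to\infty$. ∎

### C.4. The entropy estimate

**Lemma C.4.** Let $\mathbb Q=f(X_t)\mathbb P$ be a probability measure on $\mathcal F_t$, with $f$ bounded. Put
$$\varepsilon=\mathcal W_2(\operatorname{Law}_{\mathbb Q}X_t,\nu),\qquad\omega_n=1+\varepsilon\delta_n^{-\eta}.$$
Let $w$ be the drift of the backward noise under $\mathbb Q$. Then, with $K$ independent of $f$,
$$\mathcal H_{t_n}(\mathbb Q|\mathbb P)\le K\omega_n^2,\qquad\mathbb E_{\mathbb Q}\Big(\int_0^{2\delta_n}|w|\Big)^2\le K\delta_n\omega_n.$$

*Proof.* Put $E_n=\mathcal H_{t_n}(\mathbb Q|\mathbb G)$. The density of $\mathbb Q$ lies in $L^2(\mathbb G)$, so
$$S=1+\sup_n\sqrt{E_n}/\omega_n$$
is finite. We show that $S\le K$.

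Under $\mathbb G$, the martingale part of $U_{<n}$ is subgaussian with a bounded parameter. By (F3), every probability measure $\mathbb Q'$ satisfies
$$|\mathbb E_{\mathbb Q'}U_{<n}|\le K\big(1+\mathcal H_{t_n}(\mathbb Q'|\mathbb G)^{1/2}\big).\tag{11}$$
Gaussian concentration and (F3) also give $\mathbb E_{\mathbb Q}|N_k|\le K(1+\sqrt{E_{k+1}})\le KS\omega_k$.

Let $\Delta_n=\frac12\mathbb E_{\mathbb Q}\int_{2\delta_n}^t|w|^2$. By (F1), this is the mean entropy of $\mathbb Q(\cdot|\mathcal T_n)$ relative to $\mathbb G(\cdot|\mathcal T_n)$. Draw $Z$ from $\mathbb Q$, and obtain $Z'$ by resampling its part before $t_n$ from $\mathbb G(\cdot|\mathcal T_n)$. Jensen's inequality gives
$$\Delta_n=-\mathbb E\log\mathbb E\big[e^{U(Z')-U(Z)}\,\big|\,Z\big]\le\mathbb E[U(Z)-U(Z')].$$

Resampling preserves $\mathbb G$, so the entropy of $Z'$ on $\mathcal F_{t_{n+4}}$ is at most $E_{n+4}$. Use (11) for the terms $k<n+4$, and (7) for the others. Since $\omega_k\le2^{(k-n)\eta}\omega_n$ for $k\ge n$,
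$$\Delta_n\le KS\omega_{n+4}+KS\sum_{k\ge n+4}\delta_k^3\omega_k\le KS\omega_n.$$

Splitting $[0,2\delta_n]$ into dyadic intervals now gives
$$\Big\|\int_0^{2\delta_n}|w|\Big\|_{L^2(\mathbb Q)}\le\sum_{k\ge n}\sqrt{2\delta_k\Delta_{k+1}}\le K\sqrt{S\delta_n\omega_n}.\tag{12}$$
The series converges because $\eta<1$.

Lemma B.1 with $\delta=\delta_n$ yields
$$E_n\le KS\omega_n+K\varepsilon^2\delta_n^{-2\eta}\le KS\omega_n^2.$$
Thus $S\le1+K\sqrt S$, and $S\le K$. The assertions follow from (12), from (11), and from $\mathcal H_{t_n}(\mathbb Q|\mathbb P)=E_n-\mathbb E_{\mathbb Q}U_{<n}$. ∎

### C.5. Completion of the proofs

*Proof (of Theorem 3.3).* First let $\mathbb Q$ be a forcing with target $\nu$, so that $\mu_t\to\nu$ weakly. Condition $\mathbb Q$ on
$$\{|X_t|\le R_t,\ h(t,X_t)\le\ell_t\}.$$
Let $R_t\to\infty$ sufficiently slowly, and take $\ell_t$ sufficiently large. Then the probability of this event tends to one, and the conditional law of $X_t$ converges to $\nu$ in $\mathcal W_2$.

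Apply Lemma C.4 to these conditioned measures, and let $t\uparrow T$ with $n$ fixed. Lower semicontinuity of entropy gives $\mathcal H_s(\mathbb Q|\mathbb P)\le K$ for every $s<T$. Hence $\mathbb Q\ll\mathbb P$ on $\mathcal F_T$.

Now let $\mathbb Q$ have target $\mu=f\nu$. By Lemma 2.3,
$$\frac1{f(X_T)}\,\mathbb Q+\Big(1_{\{f=0\}}\frac{d\nu}{d\pi_T}\Big)(X_T)\,\mathbb P$$
is a forcing with target $\nu$. It dominates $\mathbb Q$, so again $\mathbb Q\ll\mathbb P$. Lemmas C.3(a) and C.2 show that $\mathbb Q$ equals (2). ∎

*Proof (of Theorem 3.1).* Uniqueness follows from Lemmas C.3(b) and C.2.

Consider any sequence $\mathbb Q^i=f_i(X_T)\mathbb P$, with each $f_i$ bounded, whose targets converge to $\delta_y$ in $\mathcal W_2$. Conditioning on shrinking balls gives such a sequence, because $\pi_T$ has full support.

Use Lemma C.4 with $t=T$. It bounds the entropies on each $\mathcal F_s$ with $s<T$, which gives tightness on $[0,s]$. Its second estimate and (4) show that $\sup_{u\ge s}|X_u-X_T|\to0$ in probability as $s\uparrow T$, uniformly in $i$. So the sequence is tight on $\Omega$.

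By Lemma 2.3(b), every limit point is a bridge to $y$. By uniqueness, all such sequences converge to the same measure $\mathbb P^y$.

If $y_i\to y$, choose balls around $y_i$ with radii tending to zero, so that the conditioned laws are within Prokhorov distance $1/i$ of $\mathbb P^{y_i}$. These conditioned laws converge to $\mathbb P^y$, which proves continuity. Finally, $\int\mathbb P^y\mu(dy)$ is a forcing with target $\mu$ by Lemma 2.3(a). ∎

## D. Proofs for Section 4

Both constructions use a subsequence of the eigenvectors. We relabel it by $k$ and write $c_k,\lambda_k,q_k$ and $x_k=\langle x,e_k\rangle$ along it. Under $\mathbb P$, the unused coordinates are independent stationary OU processes.

### D.1. Two bridges to one point

*Proof (of Theorem 4.1).*

**The drift.** Since $\gamma<2/3$, we can choose $a\in(0,1/2)$ and $\epsilon\in(0,1)$ with $2-a+\epsilon<1/\gamma$. The spectral condition provides a subsequence, indexed by $k\ge0$, with $2\lambda_k\le\lambda_{k+1}\le K\lambda_k$. For $k\ge1$, put
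$$y_k=\lambda_k^{-\epsilon},\qquad s_k=c_k\lambda_k^{2-a+\epsilon}.$$
Both sequences are summable. Start the subsequence late enough that $\lambda_k>1$ and $2s_k/\lambda_k\le y_k/2$.

Choose smooth even functions $\psi_k$ with $\psi_k(0)=0$ and $0\le\psi'_k\le1$ on $[0,\infty)$. Require $\psi_k'=1$ on $[1/\lambda_k,1]$ and $\psi_k'=0$ on $[2,\infty)$. Set
$$F(x)=\sum_{k\ge1}s_k\psi_k(x_0)e_k,\qquad y=\sum_{k\ge1}y_ke_k.$$
The series for $F$ converges uniformly, together with its derivative.

**Finite conditioning.** Under $\mathbb P$, we have $X^k=G^k+J^k$. The $G^k$ are stationary OU processes, independent of each other and of $X^0$, and
$$J_t^k=s_k\int_0^te^{-\lambda_k(t-u)}\psi_k(X_u^0)\,du\in[0,y_k/2].$$

Put $r_n=1/\lambda_n$. Let $\mathbb Q^n$ be $\mathbb P$ conditioned on $X_T^0=r_n^a$, on $X^k_T=y_k$ for $1\le k\le n$, and on the first $n$ unused coordinates vanishing at $T$. This is a forcing. Its $h$-function is the conditional density of these finitely many coordinates, divided by their marginal density.

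Under $\mathbb Q^n$, the path $\xi_r=X^0_{T-r}$ has density proportional to
$$\exp\Big(-\sum_{k=1}^n\frac{(y_k-J_T^k)^2}{2c_k}\Big)$$
with respect to the OU law started at $r_n^a$. By (F1),
$$d\xi_r=(-\lambda_0\xi_r+b_r)\,dr+\sqrt{q_0}\,dB_r,$$
where
$$b_r=q_0\,\mathbb E_{\mathbb Q^n}\Big[\int_r^Te^{-\lambda_0(v-r)}\sum_{k=1}^n\Big(1-\frac{J_T^k}{y_k}\Big)\lambda_k^{2-a}e^{-\lambda_kv}\psi_k'(\xi_v)\,dv\,\Big|\,\xi_{[0,r]}\Big].\tag{13}$$
Since the $\lambda_k$ grow geometrically, $|b_r|\le Kr^{a-1}$, uniformly in $n$.

This integrable bound makes the laws of $\xi$ tight. The paths $\sum_kJ^ke_k$ lie in a fixed compact subset of $\Omega$. Given $\xi$, the remaining OU coordinates satisfy (4), with terminal values that are tight in $H$ and have bounded second moments. Hence $(\mathbb Q^n)$ is tight.

Apply Lemma B.1 to $\xi$, and then to the other OU coordinates conditionally on $\xi$, with $w=0$. The chain rule and convexity of entropy give $\sup_n\mathcal H_t(\mathbb Q^n|\mathbb P)<\infty$ for $t<T$. The targets converge to $\delta_y$. By Lemma 2.3(b), a subsequence converges to a bridge $\mathbb Q^+$ to $y$.

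**Symmetry breaking.** Reflect $\xi$ after its first zero following time $r$. This preserves its law and every $J_T^k$, and it reverses the sign of $\psi_k'(\xi_v)$ from then on. The integral in (13) may therefore be stopped at that zero. If $\xi_r>0$, the remaining integrand is non-negative, so $b_r\ge0$.

There are constants $\beta,r_*>0$, independent of $n$, such that
$$b_r\ge\beta r^{a-1}\quad\text{whenever }r_n\le r\le r_*\text{ and }\sqrt r\le\xi_r\le1/2.\tag{14}$$
Indeed, with a fixed positive conditional probability, $\sqrt{q_0}|B_v-B_r|\le\sqrt r/4$ throughout $[r,2r]$. For small $r$, the sign and the upper bound of $b$ then keep $\xi_v$ in $[\sqrt r/2,1]$ on that interval. Choose $k\le n$ with $1/r\le\lambda_k\le K/r$. We have $\psi'_k(\xi_v)=1$ there, and this one term of (13) gives (14).

Let $\beta'=\frac13\min\{1,\beta/a\}$. Since $a<1/2$, for sufficiently small $\bar r$ the event
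$$\{\sqrt{q_0}|B_r|\le\beta'r^a\text{ for all }r\le\bar r\}$$
has probability at least $3/4$. On this event, as long as $r\le\bar r$ and $\xi$ has stayed in the region $\sqrt r\le\xi_r\le1/2$,
$$\xi_r\ge r_n^a+\frac\beta a(r^a-r_n^a)_+-\lambda_0r-\beta'r^a\ge\beta'r^a>\sqrt r.$$
Also $\xi_r\le r_n^a+Kr^a<1/2$ for small $\bar r$ and large $n$. So the path does not leave the region before $\bar r$.

Passing to the limit gives $\mathbb Q^+(\xi_{\bar r}\ge\beta'\bar r^a)\ge3/4$. The reflection $x_0\mapsto-x_0$ preserves $\mathbb P$ and $y$. It therefore maps $\mathbb Q^+$ to a different bridge to $y$. ∎

### D.2. A continuum of forcings

*Proof (of Theorem 4.2).* Since $\lambda_j^2c_j=\frac14c_j^{1-2\gamma}\to0$, there is a subsequence, indexed by $k\ge1$, with
$$\lambda_{k+1}\ge20\lambda_k,\qquad\lambda_{k+1}^2c_{k+1}\le4^{-k}\min\{1,q_k^2\}.$$

**The drift and an adjoint solution.** Given numbers $g_k\in[0,\lambda_{k+1}^2/\lambda_k]$, define for $i\ge k$
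$$\alpha_{k,i}=\prod_{l=k}^{i-1}\frac{-g_l}{\lambda_i-\lambda_l}.$$
Then $\alpha_{k,k}=1$, and
$$|\alpha_{k,i}|\le\frac{\lambda_i}{\lambda_k}\prod_{l=k}^{i-1}\frac{2\lambda_{l+1}}{\lambda_i}\le2\cdot10^{k+1-i}\,\frac{\lambda_i}{\lambda_k}.\tag{15}$$

We choose $(g_k)$ so that
$$\sum_{i\ge k}\frac{\alpha_{k,i}}{\lambda_i+\lambda_k}=0\quad\text{for every }k.\tag{16}$$
This is the fixed point equation
$$g_k=\Big(2\lambda_k\sum_{i>k}\frac{\alpha_{k+1,i}}{\lambda_i^2-\lambda_k^2}\Big)^{-1}.$$
The first summand is at least $\lambda_{k+1}^{-2}$. By (15), the others total at most $\frac4{19}\lambda_{k+1}^{-2}$ in absolute value. So the right side maps the product of the intervals $[0,\lambda_{k+1}^2/\lambda_k]$ continuously into itself. The Schauder–Tychonoff theorem gives a solution.

Put $s_k=2g_kc_{k+1}/c_k$ and $s_0=0$. Then
$$s_k\le\frac{4\lambda_{k+1}^2c_{k+1}}{q_k}\le4^{1-k},\qquad\frac{s_k^2}{\lambda_{k+1}^2c_{k+1}}\le4^{2-k}.\tag{17}$$
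Let $\phi$ be smooth and odd, with $0\le\phi'\le1$. Require that $\phi(u)=u$ on $[-1,1]$ and that $\phi$ is constant on $[2,\infty)$. The drift
$$F(x)=\sum_ks_k\phi(x_k)e_{k+1}$$
is bounded and has bounded derivatives of all orders.

For $r>0$, set
$$p_k(r)=\frac{2^{-k}}{c_k}\sum_{i\ge k}\alpha_{k,i}e^{-\lambda_ir},\qquad p=\sum_kp_ke_k.$$
The function $p$ is smooth on $(0,\infty)$, with values in the domain of $A$, and
$$p_k'=-\lambda_kp_k+s_kp_{k+1}.\tag{18}$$

**A control with almost no terminal effect.** Let $m_k$ solve
$$\dot m_k=-\lambda_km_k+q_kp_k(T-t),\qquad m_k(0)=c_kp_k(T).$$
Explicitly,
$$m_k(t)=2^{-k}\sum_{i\ge k}\alpha_{k,i}\,\frac{2\lambda_ke^{-\lambda_i(T-t)}+(\lambda_i-\lambda_k)e^{-\lambda_iT-\lambda_kt}}{\lambda_i+\lambda_k}.$$
By (15), $m_k$ is continuous on $[0,T]$ and $|m_k|\le K2^{-k}$. For large $k$, the term $i=k$ dominates at time $T-1/\lambda_k$, so $m_k(T-1/\lambda_k)\ge2^{-k-2}$. At time $T$, equation (16) cancels all but exponentially small terms. Hence $\sum_km_k(T)^2/c_k<\infty$.

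Let $G$ be a stationary OU process. Define recursively
$$X_t^k=G_t^k+\vartheta m_k(t)+s_{k-1}\int_0^te^{-\lambda_k(t-u)}\phi(X_u^{k-1})\,du,$$
and let $X=G$ in the unused coordinates. Since $|X^k-G^k|\le K2^{-k}$, this defines a law $\mathbb R_\vartheta$ on $\Omega$, with $\mathbb R_0=\mathbb P$.

These laws are mutually singular. Indeed, $\sqrt{c_k}\le K20^{-k}$, so (17) and the Borel–Cantelli lemma give
$$X^k_{T-1/\lambda_k}\big/m_k(T-1/\lambda_k)\to\vartheta\qquad\mathbb R_\vartheta\text{-almost surely}.$$

Their terminal laws are all equivalent to $\nu$. To see this, write $X_T^k=G_T^k+d_k$. The shift $d_k$ depends only on $G^1,\dots,G^{k-1}$, and $\sum_kd_k^2/c_k\le K$ by (17). The martingale
$$\prod_{k\le n}\exp\Big(-\frac{d_kG^k_T}{c_k}-\frac{d_k^2}{2c_k}\Big)$$
converges in $L^2$ to a positive density under which $X_T\sim\nu$. In particular, (a) holds.

**Correction to an $h$-transform.** Put
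$$\Psi_t=\sum_ks_k\int_0^tp_{k+1}(T-u)\big(\phi(X_u^k)-X_u^k\big)\,du,\qquad t\le T.$$
For any path in $\Omega$, only finitely many terms are non-zero. Each $p_k$ is integrable by (15), so $\Psi_T$ is finite.

For $t<T$, the Cameron–Martin theorem, Itô's formula and (18) show that the density of $\mathbb R_\vartheta$ with respect to $\mathbb P$ on $\mathcal F_t$ is proportional to
$$\exp\Big(\vartheta\langle p(T),X_0\rangle+\vartheta\int_0^t\langle Q^{1/2}p(T-u),dW_u\rangle\Big)=\exp\big(\vartheta\langle p(T-t),X_t\rangle-\vartheta\Psi_t\big).$$
In particular, $\mathbb R_\vartheta$ is Markov. It follows that every probability measure of the form
$$f(X_T)\,e^{\vartheta\Psi_T}\,\mathbb R_\vartheta\tag{19}$$
is a forcing, because the factors containing $\Psi_t$ cancel in its density on $\mathcal F_t$.

Suppose that $\mathbb E_{\mathbb R_\vartheta}[e^{\vartheta\Psi_T}|X_T]$ is finite almost surely. Let $f$ be the density of $\mu$ with respect to the terminal law of $\mathbb R_\vartheta$, divided by this conditional expectation. Then (19) defines a forcing $\mathbb Q_\vartheta\ll\mathbb R_\vartheta$ with target $\mu$, which proves (b).

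**Finiteness of the conditional expectation.** The events
$$\Omega_n=\{|X_T^k|\le1/8\text{ for all }k\ge n\}$$
belong to $\sigma(X_T)$ and increase to $\Omega$. It suffices to show that $e^{|\Psi_T|}$ is integrable on $\Omega_n$ for all large $n$.

Take $n$ so large that $|X^k-G^k|\le1/8$ for $k\ge n$. Let $B^k$ be the backward noise of $G^k$. On $\Omega_n$ and for $k\ge n$, integration by parts in (4) gives
$$|X^k_{T-r}|\le\tfrac38+2\sqrt{q_k}\max_{v\le r}|B_v^k|.$$
Since $|\phi(u)-u|\le(|u|-1)_+$, we obtain
$$|\phi(X^k_{T-r})-X^k_{T-r}|\le q_kr\,\Xi_k,\qquad\Xi_k=\sup_{0<v\le T}\frac{(2\sqrt{q_k}|B_v^k|-\frac12)_+}{q_kv}.$$
The $\Xi_k$ are independent. The probability that Brownian motion crosses a line gives $\Pr(\Xi_k>x)\le2e^{-x/4}$.

By (15) and (17),
$$s_kq_k\int_0^Tr\,|p_{k+1}(r)|\,dr\le K2^{-k}.$$
So the terms $k\ge n$ of $\Psi_T$ total at most $K\sum_{k\ge n}2^{-k}\Xi_k$ in absolute value. The exponential of this sum is square integrable for large $n$.

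The terms $k<n$ are bounded by a constant multiple of $1+\max_{k<n}\|G^k\|_\infty$, which has all exponential moments. Cauchy–Schwarz completes the proof. ∎
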